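# A short proof of asymptotic normality for a local tail index estimator in the conditional Pareto-Weibull-type model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the consistency and asymptotic normality of the local tail index estimator of Goegebeur, Guillou and Osmann (2015), under their second order condition and their conditions on the bias and the oscillation of the conditional quantiles. A single expansion covers Pareto-type, Weibull-type and intermediate tails. The additional growth restriction that they place on the number of upper order statistics outside the Pareto case is not needed.

**Key words and phrases:** Asymptotic normality, extremes, order statistics, random covariate, tail index.

## 1 Introduction

Gardes *et al.* (2011) placed Pareto-type and Weibull-tail distributions in one family, whose tail index is estimated by a normalised mean of log excesses. Goegebeur *et al.* (2015) extended this estimator to a response observed with a random covariate, and proved that it is consistent and asymptotically normal. Following Stupfler (2013), they condition on the local sample size and make each estimate uniform in that size. Their proof splits the estimator into seven terms, treats the Pareto case separately, and uses three lemmas of their own and four from Stupfler (2013). For Weibull tails without covariates, Gardes and Girard (2006) had taken another route: they condition on the threshold, apply Esseen's inequality, and differentiate the normalising function.

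The purpose of this note is to prove the two theorems of Goegebeur *et al.* (2015) without conditioning on the sample size or the threshold, and without separating cases. Two observations make this possible. First, the local sample and its random size can be generated together from one uniform sample of fixed size. Second, the elementary bound (7) below replaces both the random threshold and the random normalisation by non-random ones, in all log excesses at once. The estimator can then be compared directly with a mean of independent exponential variables.

Several ingredients come from earlier work. Comparison with an exponential mean is classical for the Hill estimator (de Haan and Peng, 1998), and Bobbia *et al.* (2021) develop it into a general coupling method. The separation of first and second order terms, and the asymptotics of the normalising function, are as in Gardes and Girard (2006) and Gardes *et al.* (2011). The localisation error is bounded as in Goegebeur *et al.* (2015). Other ways of removing a random threshold are given by Stupfler (2019) and Daouia *et al.* (2026). Our proofs use no result from these papers.

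Let $(X_j,Y_j)$, $j=1,\dots,n$, be a random sample from $(X,Y)\in\mathbb{R}^q\times\mathbb{R}_+$. We fix $x\in\mathbb{R}^q$ and mostly omit it from the notation, writing $\theta$ for $\theta(x)$, $\tau$ for $\tau(x)$, and so on. Put $D_a(y):=\int_1^y u^{a-1}du$, and let $\leftarrow$ indicate a generalised inverse. The model states that, for all large $y$,

$$\overline F(y):=\mathbb{P}(Y>y\mid X=x)=\exp\left(-D_\tau^{\leftarrow}(\ln H(y))\right),\qquad H^{\leftarrow}(y)=y^{\theta}\ell(y), \tag{1}$$

where $\tau\in[0,1]$, $\theta>0$, $H$ is increasing and $\ell$ is slowly varying at infinity. Weibull tails correspond to $\tau=0$ and Pareto-type tails to $\tau=1$.

Let $B$ be the closed ball of radius $h$ around $x$. Write $N$ for the number of $X_j$ in $B$, $n_x:=n\mathbb{P}(X\in B)$ for its mean, and $Z_{1,N}\le\dots\le Z_{N,N}$ for the corresponding ordered responses. For a positive integer $k=k_x$, and with $\tau$ known, the estimator is

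$$\widehat\theta:=\frac{1}{\mu(\ln (N/k))}\,\frac1k\sum_{i=1}^k\ln\frac{Z_{N-i+1,N}}{Z_{N-k,N}},$$

where, for $s>0$,

$$\mu(s):=\int_0^\infty\Delta_s(u)e^{-u}du,\qquad \Delta_s(u):=D_\tau(s+u)-D_\tau(s)=\int_0^u(s+v)^{\tau-1}dv.$$

It may be given any value when $N\le k$ or $Z_{N-k,N}=0$. Both $h$ and $k$ are non-random and depend on $n$, and limits are taken as $n\to\infty$.

Let $\overline F_h(y):=\mathbb{P}(Y>y\mid X\in B)$, $U:=(1/\overline F)^{\leftarrow}$ and $U_h:=(1/\overline F_h)^{\leftarrow}$. For a fixed $\delta>0$ we set

$$t:=\ln\frac{n_x}{k},\qquad J_n:=\left[\frac{n_x}{(1+\delta)k},\,n_x^{1+\delta}\right],\qquad \omega_n:=\sup_{z\in J_n}\left|\ln U_h(z)-\ln U(z)\right|.$$

The second order condition is that of Goegebeur *et al.* (2015).

**Assumption $A(\rho)$** *For some $\rho<0$ and some function $b$ tending to zero at infinity,*

$$\ln\frac{\ell(zy)}{\ell(y)}=b(y)D_\rho(z)(1+o(1))\quad\text{as } y\to\infty,\text{ uniformly in } z\ge1.$$

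## 2 Asymptotic properties

We need two classical facts about the order statistics $V_{1,n}\le\dots\le V_{n,n}$ of $n$ independent uniform variables on $(0,1)$, valid for $1\le k<n$ (Rényi, 1953; David and Nagaraja, 2003).

- $V_{k+1,n}$ has the Beta$(k+1,n-k)$ distribution. Its mean is therefore $(k+1)/(n+1)$ and its variance is at most $(k+1)/n^2$.
- The variables $\ln(V_{k+1,n}/V_{i,n})$, $i=1,\dots,k$, listed in uniformly random order, are independent and standard exponential.

A bar denotes an average over $i=1,\dots,k$, and $\kappa:=\mathbb{1}_{\{\tau=1\}}$. Relations between random variables need only hold on events whose probability tends to one. Consistency comes first, and its proof yields the expansion from which asymptotic normality follows.

**Theorem 1** *Let (1) and $A(\rho)$ hold. Suppose that $n_x\to\infty$, $k\to\infty$, $k/n_x\to0$, and that $\omega_n/\mu(t)\to0$ for some $\delta>0$. Then $\widehat\theta\xrightarrow{\mathbb{P}}\theta$.*

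**Proof:** Let $\pi:=\mathbb{P}(X\in B)$, and let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. The event $\{V_j<\pi\}$ has probability $\pi$. Given this event, $V_j/\pi$ is uniform, so $U_h(\pi/V_j)$ has survival function $\overline F_h$. Since only the law of $\widehat\theta$ matters, we may therefore take

$$N=\#\{j:V_j<\pi\},\qquad Z_{N-i+1,N}=U_h(\pi/V_{i,n}),\quad i=1,\dots,N.$$

Let $E_1,\dots,E_k$ be the exponential variables in the second fact above, and put

$$S:=\ln(\pi/V_{k+1,n}),\qquad L:=\ln(N/k).$$

The binomial variable $N$ has variance at most $n_x$. By Chebyshev's inequality, both $e^{t-S}=nV_{k+1,n}/k$ and $e^{L-t}=N/n_x$ equal $1+O_{\mathbb{P}}(k^{-1/2})$. Hence

$$S=t+O_{\mathbb{P}}(k^{-1/2}),\qquad L=t+O_{\mathbb{P}}(k^{-1/2}). \tag{2}$$

Moreover, the union bound gives $\mathbb{P}(\pi/V_{1,n}>n_x^{1+\delta})\le n_x^{-\delta}$. Thus, with probability tending to one, $N>k$ and the points $\pi/V_{i,n}$, $i\le k+1$, all lie in $J_n$. Replacing $U_h$ by $U$ at these points, we get

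$$\widehat\theta=\frac1k\sum_{i=1}^k\frac{\ln U(e^{S+E_i})-\ln U(e^S)}{\mu(L)}+R,\qquad |R|\le\frac{2\omega_n}{\mu(L)}. \tag{3}$$

Inverting (1) gives $U(e^s)=H^{\leftarrow}(e^{D_\tau(s)})$ for large $s$, that is,

$$\ln U(e^s)=\theta D_\tau(s)+\ln\ell\big(e^{D_\tau(s)}\big).$$

Set $W_i:=\Delta_S(E_i)/\mu(L)$. We apply $A(\rho)$ with $y=e^{D_\tau(S)}\xrightarrow{\mathbb{P}}\infty$ and $z=e^{\mu(L)W_i}$, for which $D_\rho(z)=\mu(L)\int_0^{W_i}e^{\rho\mu(L)v}dv$. Then (3) becomes

$$\widehat\theta=\theta\,\overline W+b\big(e^{D_\tau(S)}\big)(1+o_{\mathbb{P}}(1))\,\frac1k\sum_{i=1}^k\int_0^{W_i}e^{\rho\mu(L)v}dv+R. \tag{4}$$

The factor $1+o_{\mathbb{P}}(1)$ can stand outside the sum because the error in $A(\rho)$ is uniform in $z$ and the integrals are non-negative.

By (2) and Lemma 1 in the Appendix,

$$\overline W=\overline E+o_{\mathbb{P}}(k^{-1/2}),\qquad \overline{|W-E|}\xrightarrow{\mathbb{P}}0,\qquad \frac{\mu(L)}{\mu(t)}\xrightarrow{\mathbb{P}}1,\qquad \mu(t)\to\kappa. \tag{5}$$

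On $(-\infty,0]$ the exponential function is bounded by one and is $1$-Lipschitz, so

$$\left|\int_0^{W_i}e^{\rho\mu(L)v}dv-\int_0^{E_i}e^{\rho\kappa v}dv\right|\le|W_i-E_i|+|\rho|\,|\mu(L)-\kappa|\,E_i^2.$$

The average of the right-hand side is $o_{\mathbb{P}}(1)$ by (5). By the weak law of large numbers, the average of the integrals in (4) therefore converges in probability to

$$\mathbb{E}\int_0^{E_1}e^{\rho\kappa v}dv=\int_0^\infty e^{\rho\kappa v}e^{-v}dv=\frac1{1-\kappa\rho}.$$

Inserting this and (5) into (4), we obtain

$$\widehat\theta=\theta\,\overline E+b\big(e^{D_\tau(S)}\big)\left(\frac1{1-\kappa\rho}+o_{\mathbb{P}}(1)\right)+o_{\mathbb{P}}(k^{-1/2})+O_{\mathbb{P}}\left(\frac{\omega_n}{\mu(t)}\right). \tag{6}$$

In probability, the first term tends to $\theta$ and the others tend to zero. ∎

The limit distribution can now be read off from (6).

**Theorem 2** *Let (1) and $A(\rho)$ hold. Suppose that $n_x\to\infty$, $k\to\infty$, $k/n_x\to0$, and that*

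$$\frac{\sqrt k\,\omega_n}{\mu(t)}\to0\ \text{ for some }\delta>0,\qquad \sqrt k\,b\big(e^{D_\tau(t)}\big)\to\lambda\in\mathbb{R}.$$

*Then*

$$\sqrt k\,\big(\widehat\theta-\theta\big)\xrightarrow{D}\mathcal N\left(\frac{\lambda}{1-\rho}\mathbb{1}_{\{\tau=1\}}+\lambda\mathbb{1}_{\{\tau<1\}},\ \theta^2\right).$$

**Proof:** The assumptions of Theorem 1 are met, so (6) holds. Since $D_\tau$ is $1$-Lipschitz on $[1,\infty)$, (2) gives $e^{D_\tau(S)}/e^{D_\tau(t)}\xrightarrow{\mathbb{P}}1$. Lemma 2 then shows that $\sqrt k\,b(e^{D_\tau(S)})\xrightarrow{\mathbb{P}}\lambda$, and (6) becomes

$$\sqrt k\,\big(\widehat\theta-\theta\big)=\theta\sqrt k\,\big(\overline E-1\big)+\frac{\lambda}{1-\kappa\rho}+o_{\mathbb{P}}(1).$$

Here $\overline E$ is the mean of $k$ independent standard exponential variables. The classical central limit theorem and Slutsky's lemma finish the proof. ∎

For $\tau<1$, Theorem 2 of Goegebeur *et al.* (2015) also assumes that $\sqrt k/\ln(n_x/k)\to0$, which forces $k=o(\ln^2n_x)$. Its other assumptions and its conclusion are the same as above. Without covariates and for $\tau=0$, this condition was already known to be unnecessary (Gardes and Girard, 2006, Corollary 1); see also Gardes *et al.* (2011) for general $\tau$.

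## Appendix

It remains to prove the two lemmas used above. The first requires no independence between $(S,L)$ and the $E_i$.

**Lemma 1** *Let $\tau\in[0,1]$, and let $t\to\infty$ and $k\to\infty$ be non-random. Let $E_1,\dots,E_k$ be independent standard exponential variables, let $S$ and $L$ satisfy (2), and put $W_i=\Delta_S(E_i)/\mu(L)$. Then (5) holds.*

**Proof:** For $s,t>0$ and $v\ge0$, the ratio $(s+v)/(t+v)$ lies between $1$ and $s/t$. So $(s+v)^{\tau-1}$ lies between $(t+v)^{\tau-1}$ and $(s/t)^{\tau-1}(t+v)^{\tau-1}$. Integrating over $v\in[0,u]$, and then against $e^{-u}du$, shows that for all $u>0$

$$\frac{\Delta_s(u)}{\Delta_t(u)}\ \text{ and }\ \frac{\mu(s)}{\mu(t)}\ \text{ lie between }\ 1\ \text{ and }\ (s/t)^{\tau-1}. \tag{7}$$

Since $t\to\infty$, (2) implies that $S/t$ and $L/t$ equal $1+o_{\mathbb{P}}(k^{-1/2})$. Put $w_t(u):=\Delta_t(u)/\mu(t)$. Then (7) gives $\mu(L)/\mu(t)\xrightarrow{\mathbb{P}}1$ and $W_i=w_t(E_i)(1+o_{\mathbb{P}}(k^{-1/2}))$, uniformly in $i$. The $w_t(E_i)$ are non-negative and have mean exactly one, by the definition of $\mu$. Their average is thus $O_{\mathbb{P}}(1)$, and

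$$\frac1k\sum_{i=1}^k|W_i-w_t(E_i)|=o_{\mathbb{P}}(k^{-1/2}). \tag{8}$$

Next, as $t\to\infty$,

$$t^{1-\tau}\Delta_t(u)=\int_0^u(1+v/t)^{\tau-1}dv\uparrow u.$$

By monotone convergence $t^{1-\tau}\mu(t)\to1$, and in particular $\mu(t)\to\kappa$. It also follows that $w_t(u)\to u$, and that $0\le w_t(u)\le2u$ for all $u\ge 0$ once $t$ is large. The variables $\xi_i:=w_t(E_i)-E_i$ are independent, identically distributed and centred, and $\mathbb{E}\xi_1^2\to0$ by dominated convergence. Hence

$$\mathbb{E}\big[(\sqrt k\,\overline\xi)^2\big]=\mathbb{E}\xi_1^2\to0,\qquad \mathbb{E}\,\overline{|\xi|}=\mathbb{E}|\xi_1|\to0.$$

Together with (8), this gives the first two statements in (5). ∎

The second lemma is a familiar consequence of second order conditions, which we verify directly.

**Lemma 2** *Let $A(\rho)$ hold. If $y_n\to\infty$ is non-random and $y_n'/y_n\xrightarrow{\mathbb{P}}1$, then $b(y_n')=b(y_n)(1+o_{\mathbb{P}}(1))$.*

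**Proof:** Apply $A(\rho)$ at $y=y_n'$ with $z=3y_n/y_n'$ and with $z=2y_n/y_n'$. Both values exceed one with probability tending to one, and subtraction gives

$$\ln\frac{\ell(3y_n)}{\ell(2y_n)}=b(y_n')\big(D_\rho(3)-D_\rho(2)+o_{\mathbb{P}}(1)\big).$$

The same relation holds with $y_n$ in place of $y_n'$. Since $D_\rho(3)>D_\rho(2)$, comparing the two proves the lemma. ∎
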